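# GLOBAL STABILIZATION BY DISCRETE-DELAY OUTPUT FEEDBACK WHEN ONLY A BOUND ON THE RELATIVE DEGREE IS KNOWN

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider uncertain nonlinear systems with exponentially input-to-state stable internal dynamics, triangular perturbations of linear growth and a positive input gain, all subject to known bounds. One linear time-invariant static output feedback with at most $1+(n-1)(n-2)/2$ discrete delays makes all such systems of relative degree at most $n$ exponentially input-to-state stable. For large growth constants, this number of delays is optimal among such laws up to a term of order $n$. For systems in normal form, the optimal number is exactly $n-1$.

## 1. Introduction

Past values of an output can take the place of its derivatives, and so a static feedback with delays can take the place of an observer. This idea has been developed in several directions:

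- linear minimum phase systems of known relative degree are stabilized through finite differences in [2,6], and designs based on linear matrix inequalities are given in [3,13],
- for a chain of $n$ integrators under linear feedback with constant gains, the current output and $n-1$ delayed values are sufficient [12], and fewer delays are not [9],
- time-varying gains give prescribed-time stabilization of known linear systems [14,15].

The work closest to ours is that of Karafyllis [8], who treats the systems

$$
\begin{aligned}
\dot z&=f(d,z,x),\\
\dot x_i&=x_{i+1}+g_i(d,z,x)+v_i,\qquad i=1,\dots,m-1,\\
\dot x_m&=g_m(d,z,x)+a(d,z,x)u+v_m,\\
y&=x_1+e .
\end{aligned}\tag{1.1}
$$

Here $d$ is a time-varying uncertainty, $v$ a disturbance and $e$ a measurement error. He assumes that the $z$-subsystem is exponentially input-to-state stable with a linear gain, that the $g_i$ obey a triangular linear growth bound, and that $0<\alpha\le a\le\beta$. These are hypotheses (A1)–(A3) below. Theorem 2.6 of [8] then gives a robustly stabilizing linear law with $m-1$ equally spaced delays.

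That law is built for one value of the relative degree $m$. If it is built for $m\ge3$ and its gain is high, it destabilizes the double integrator (Example 3.1). Unknown relative degree has been studied for linear time-invariant plants with dynamic controllers, notably the high-gain compensators of Hoagg and Bernstein [5] and the disturbance observers of [7]. Those results do not cover the time-varying gain or the unmatched nonlinear uncertainty in (1.1).

We show that an upper bound $m\le n$ is enough. Under the hypotheses of [8], a single law

$$
u(t)=-\sum_{i=0}^N k_i\,y(t-\tau_i),\qquad 0=\tau_0<\tau_1<\dots<\tau_N=h,\tag{1.2}
$$

with constant gains and constant delays gives, for every $m\le n$ and all $t\ge0$, the fading memory estimate

$$
\begin{aligned}
|x(t)|+V(z(t))\le{}&Q\,\mathrm e^{-ct}\Big(\max_{-h\le s\le0}|x(s)|+\chi(|z(0)|)\Big)\\
&+Q\sup_{0\le s\le t}\mathrm e^{-c(t-s)}|v(s)|+Q\sup_{-h\le s\le t}\mathrm e^{-c(t-s)}|e(s)| .
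\end{aligned}\tag{1.3}
$$

The functions $V,\chi$ and the rate $c$ are those of the $z$-subsystem. We call $N$ the number of delays. Our contributions are the following:

- $1+(n-1)(n-2)/2$ delays suffice for all systems with $m\le n$ that satisfy (A1)–(A3) with given constants (Theorem 2.5(a)),
- $n-1$ delays suffice for those in normal form, that is, with $g_1=\dots=g_{m-1}=0$ (Theorem 2.5(b)); by [9], this many are needed even when $m=n$ is known,
- for the full class with a large growth constant, every stabilizing law (1.2) has at least $(n-1)(n-2)/2-12n$ delays (Theorem 2.7), so the minimal number is $n^2/2+O(n)$.

Section 2 contains the results, Section 3 two examples and Section 4 some closing comments. The two longest proofs are in the Appendix.

**Notations**

∗ $|\cdot|$ is the Euclidean norm, $D=d/dt$, $I$ is the identity, and suprema are essential suprema.

∗ A *signal* is a locally essentially bounded function on $\mathbb R$ that vanishes for $t<0$. When we write $D^jy$, the functions $y,\dots,D^{j-1}y$ are locally Lipschitz on $\mathbb R$.

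∗ For signals, $\|y\|=\sup_{t\le T}\mathrm e^{\mu t}|y(t)|$ and $\|y\|_j=\max_{0\le i\le j}\|D^iy\|$. Inequalities between these norms are meant for all $T>0$ and $\mu\in[0,c]$, with constants independent of both. All operators are causal, so values after time $T$ are irrelevant.

∗ A *filter* is a convolution with a finite signed measure of compact support in $[0,\infty)$. Filters commute with each other and with $D$. If the measure of a filter $F$ has mass $1$, total variation $A$ and support in $[0,\delta]$, then

$$
\|(I-F)y\|\le A\delta\,\mathrm e^{c\delta}\|Dy\|.\tag{1.4}
$$

∗ $A$ denotes a positive constant that may change from line to line.

## 2. Main Results

Fix $0<\alpha\le\beta$ and $c>0$. An *operator of order $j$* has the form $C=c_jD^j+\dots+c_0I+F$, where $c_j>0$ and $F$ is a filter with no atom at $0$. We say that $C$ has

- property $Z(\eta)$ if $\|y\|_j\le\eta\|Cy\|$ for all $y$,
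- property $S_m(\eta)$, where $m>j$, if $\|y\|_{m-1}\le\eta\|D^my+aCy\|$ for all $y$ and all measurable $a:\mathbb R\to[\alpha,\beta]$.

The first property says that $C$ has a stable inverse. The second says that $u=-Cy$ robustly stabilizes $m$ integrators.

For $\tau>0$ define the following averages over $[t-\tau,t]$:

$$
(E_0y)(t)=y(t-\tau),\qquad (E_ly)(t)=l\int_0^1(1-\theta)^{l-1}y(t-\theta\tau)\,d\theta\quad(l\ge1).
$$

Their kernels are those of Taylor's remainder, which is also the basic tool of [3]. Integration by parts gives

$$
DE_l=\frac l\tau\,(I-E_{l-1}).\tag{2.1}
$$

Hence $D^jE_j$ is a linear combination of $I,\dots,D^{j-1}$ and the delay $E_0$. Likewise, $D^jE_{j+1}$ is a linear combination of $I,\dots,D^{j-1}$ and the moving average $E_1$.

Our first lemma removes the highest derivative from an operator. Its main point is (iii): doing so adds a new relative degree to the list of those stabilized.

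**Lemma 2.1** *Let $C=c_jD^j+R$ have order $j\ge1$ and property $Z(\eta)$. Let $l\in\{j,j+1\}$ and $C^\tau=c_jD^jE_l+R$. For all sufficiently small $\tau$, the operator $C^\tau$ has order $j-1$, with a leading coefficient that tends to $+\infty$ as $\tau\to0$, and:*

*(i) if $l\ge2$, then $C^\tau$ has $Z(2\eta)$;*

*(ii) if $C$ has $S_m(\eta')$ for a given $m>j$, then $C^\tau$ has $S_m(2\eta')$;*

*(iii) if $l=j$ and $\max(\eta,1/c_j)\le\alpha/10$, then $C^\tau$ has $S_j(6\eta/\alpha)$.*

**Proof:** By (2.1), the leading coefficient is $c_{j-1}+lc_j/\tau$. Below, the constants in $O(\cdot)$ may depend on $C$, but not on $\tau$, $a$ or $y$.

(i) Take first $\tau=1$, and let hats denote transfer functions. Since $E_{l-1}$ has a probability density, $|\hat E_{l-1}(s)|<1$ for $\operatorname{Re}s\ge0$, $s\ne0$. By (2.1) and $\hat E_l(0)=1$, the entire function

$$
(1+s)\hat E_l=l+\hat E_l-l\hat E_{l-1}
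$$

has no zeros in $\operatorname{Re}s\ge0$. It tends to $l$ at infinity in $\operatorname{Re}s\ge-1$, so it has no zeros in some half-plane $\operatorname{Re}s\ge-\sigma$ with $\sigma>0$.

The Paley–Wiener theorem [4, Chapter 2] states that if $k\in L^1(0,\infty)$ and $1+\hat k\neq0$ on $\operatorname{Re}s\ge0$, then $(1+\hat k)^{-1}-1$ is the transform of an $L^1(0,\infty)$ function. Apply it after a shift by $\sigma$, and multiply by $(1+s)(1-\hat E_l)/s$, which is the transfer function of a filter. It follows that $(1-\hat E_l)/(s\hat E_l)$ is the transform of a measure against which $\mathrm e^{\sigma t}$ is absolutely integrable. After rescaling time, we obtain $\|w-E_lw\|\le A\tau\|DE_lw\|$ for every signal $w$, provided $c\tau\le\sigma$.

Thus $\bar y=E_ly$ satisfies $\|y-\bar y\|_{j-1}\le A\tau\|\bar y\|_j$. Since $C\bar y=C^\tau y-R(y-\bar y)$, we get

$$
\|\bar y\|_j\le\eta\|C^\tau y\|+O(\tau)\|\bar y\|_j,\qquad \|y\|_{j-1}\le(1+O(\tau))\|\bar y\|_j ,
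$$

which proves (i).

(ii) Put $H=D^my+aCy$. Property $S_m$ and $j<m$ give $\|y\|_m=O(1)\|H\|$. By (1.4), $\|(C-C^\tau)y\|=O(\tau)\|H\|$. Hence $\|H\|\le2\|D^my+aC^\tau y\|$ for small $\tau$.

(iii) Put $G=D^jy+aC^\tau y$, $\psi=Ry/c_j$ and $w=D^jy+\psi=Cy/c_j$. Then

$$
w+ac_jE_jw=H,\qquad H:=G+\psi-ac_j(I-E_j)\psi .\tag{2.2}
$$

By (2.1), the primitive $\delta(t)=\int_{-\infty}^tw$ solves

$$
\dot\delta=-b(t)(\delta-E_{j-1}\delta)+H,\qquad 0<b=jc_ja/\tau\le jc_j\beta/\tau .
$$

This equation obeys the comparison principle, because $E_{j-1}$ is an average. Let $\omega(t)$ be the oscillation of $\delta$ on $[t-\tau,t]$.

Suppose first that $H=0$ on $[t,t+\tau]$. On that interval $\delta$ stays between its extremes $\delta_-$ and $\delta_+$ over $[t-\tau,t]$. Both $\delta_+-\delta$ and $\delta-\delta_-$ satisfy $\dot\zeta\ge-b\zeta$, so each keeps at least the fraction $\vartheta=\mathrm e^{-jc_j\beta}$ of its value at $t$. A general $H$ changes $\delta$ on this interval by at most $\int_t^{t+\tau}|H|$, by comparison. Therefore

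$$
\omega(t+\tau)\le(1-\vartheta)\,\omega(t)+2\tau\sup_{[t,t+\tau]}|H| .
$$

For small $\tau$ this gives $\|\omega\|=O(\tau)\|H\|$. Since $|w|\le|H|+b\omega$, property $Z(\eta)$ yields

$$
\|y\|_j=O(1)\|H\|.\tag{2.3}
$$

A better constant is obtained after averaging. Let $J$ be the moving average of length $\sqrt\tau$. Put $t'=t-\sqrt\tau$ and $p=\sup_{[t',t]}|H|/(\alpha c_j)$. The functions

$$
s\mapsto\delta(t')\pm\big(\omega(t')+p(s-t'+\tau)\big)
$$

enclose $\delta$ on $[t'-\tau,t']$. By (2.2), they are a supersolution and a subsolution on $[t',t]$. Consequently

$$
|Jw(t)|=\frac{|\delta(t)-\delta(t')|}{\sqrt\tau}\le\frac{\omega(t')}{\sqrt\tau}+p(1+\sqrt\tau).
$$

As $CJy=c_jJw$, we obtain for small $\tau$

$$
\|Jw\|\le\frac{2}{\alpha c_j}\|H\|,\qquad \|Jy\|_j\le\frac{2\eta}{\alpha}\|H\| .
$$

Since $J\psi=Jw-D^jJy$, it follows that $\|J\psi\|\le\frac25\|H\|$. By (1.4) and (2.3), the quantities $\|(I-J)\psi\|$, $\|(I-E_j)\psi\|$ and $\|(I-J)y\|_{j-1}$ are all $O(\sqrt\tau)\|H\|$. For small $\tau$, the definition of $H$ now gives $\|H\|\le2\|G\|$. Hence $\|y\|_{j-1}\le(3\eta/\alpha)\|H\|\le(6\eta/\alpha)\|G\|$. ◁

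The next lemma provides an operator from which to start. It also passes from $S_m$ to estimates for signals that satisfy

$$
\dot x_i=x_{i+1}+G_i\quad(i<m),\qquad \dot x_m=-aCx_1+G_m,\qquad \alpha\le a(t)\le\beta .\tag{2.4}
$$

**Lemma 2.2** *(a) For each $m\ge1$ there is $A$ such that, for all large $k$, the operator $k(D+c+1)^{m-1}$ has $Z(A/k)$ and $S_m(A/k)$.*

*(b) If $C$ has order $0$ and property $S_m(\eta)$, there is $A$ such that (2.4) implies $\max_j\|x_j\|\le\eta\|G_m\|+A\sum_{i<m}\|G_i\|$.*

**Proof:** (a) Let $p=c+1$. Every $w$ satisfies $\|w\|\le\|(D+p)w\|$ and $\|Dw\|\le(1+p)\|(D+p)w\|$. So $\sigma=(D+p)^{m-1}y$ satisfies $\|y\|_{m-1}\le A\|\sigma\|$, which gives $Z(A/k)$. If $G=D^my+ak\sigma$, then $\|\dot\sigma+ak\sigma-G\|\le A\|y\|_{m-1}$. Hence $(\alpha k-c)\|\sigma\|\le\|G\|+A\|\sigma\|$, and $S_m(A/k)$ follows.

(b) Let the signal $\tilde x$ solve $\dot{\tilde x}_i=\tilde x_{i+1}+G_i$ for $i<m$ and $\dot{\tilde x}_m=b'\tilde x$, where the vector $b$ places all eigenvalues at $-c-1$. Then $\|\tilde x_j\|\le A\sum_{i<m}\|G_i\|$. The signal $y=x_1-\tilde x_1$ satisfies $D^{j-1}y=x_j-\tilde x_j$ and

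$$
D^my+aCy=G_m-b'\tilde x-aC\tilde x_1 .
$$

Apply $S_m(\eta)$. ◁

These lemmas lead to the following proposition, which is proved in the Appendix. An *operator with $N$ delays* is one of the form $(Cy)(t)=\sum_{i=0}^Nk_iy(t-\tau_i)$, as in (1.2).

**Proposition 2.3** *Let $n\ge2$ and $\varepsilon>0$.*

*(a) There are an operator $C$ with at most $1+(n-1)(n-2)/2$ delays and numbers $\rho_1,\dots,\rho_n\ge1$ such that, for every $m\le n$, (2.4) implies*

$$
\sum_{j=1}^m\rho_m^{1-j}\|x_j\|\le\varepsilon\sum_{i=1}^m\rho_m^{1-i}\|G_i\|.\tag{2.5}
$$

*(b) There are an operator $C$ with at most $n-1$ delays and a constant $A$ such that, for every $m\le n$, (2.4) implies*

$$
\sum_{j=1}^m\|x_j\|\le\varepsilon\|G_m\|+A\sum_{i<m}\|G_i\|.\tag{2.6}
$$

**Remark 2.4:** The delays are not equally spaced. In (b), each delay is much shorter than the one chosen before it. In (a), there is a group of $m-2$ delays for each $m=3,\dots,n$, each group on its own time scale, together with one very short delay. Separated time scales also underlie the dynamic compensators of [5].

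Our main result is the following. Its hypotheses are those of [8, Theorem 2.6], with $m$ left free.

**Theorem 2.5** *Fix $n\ge2$, $0<\alpha\le\beta$, $c>0$ and $L,\gamma\ge0$. Let $\Sigma_n$ be the class of all systems (1.1) with $1\le m\le n$, with $z$ of any dimension or absent, with $d$ in a compact set and with locally Lipschitz $f,g_i,a$, that satisfy:*

**(A1)** *There are $\chi\in K_\infty$ and a continuous, positive definite, radially unbounded function $V$ such that, for all measurable $d$ and locally essentially bounded $x$, the solutions of $\dot z=f(d,z,x)$ satisfy*

$$
V(z(t))\le \mathrm e^{-ct}\chi(|z(0)|)+\gamma\sup_{0\le s\le t}\mathrm e^{-c(t-s)}|x(s)| .
$$

**(A2)** *$|g_i|\le L|(x_1,\dots,x_i)|$ for $i<m$, and $|g_m|\le L(V(z)+|x|)$.*

**(A3)** *$\alpha\le a\le\beta$.*

*Let $\Sigma_n^0$ be the subclass with $g_1=\dots=g_{m-1}=0$. Then:*

*(a) There are a law (1.2) with $N\le1+(n-1)(n-2)/2$ and a constant $Q$ with the following property. For every system in $\Sigma_n$, every $z(0)$, every continuous initial history of $x$, every measurable $d$ and all locally essentially bounded $v,e$, the closed-loop solution exists on $[0,\infty)$ and satisfies (1.3).*

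*(b) The same holds for $\Sigma_n^0$ with $N\le n-1$.*

**Remark 2.6:** The law and $Q$ depend only on $n,\alpha,\beta,c,L,\gamma$. The disturbances $v_i$ may enter every equation in both parts. In particular, $\Sigma_n^0$ contains the perturbed integrator chains of [8, Proposition 2.3], of every length up to $n$.

**Proof of Theorem 2.5:** Choose $\varepsilon>0$ with $\varepsilon L(n+\gamma)\le1/2$. Let $u=-Cy$, with $C$ from the corresponding part of Proposition 2.3. We finish with a weighted small-gain argument, as in [8].

Consider a solution on $[0,T]$. Take $\mu=c$, and let $B$ be the right-hand side of (1.3) at $t=T$, multiplied by $\mathrm e^{cT}/Q$. The signal defined by $\bar x(t)=x(t)-\mathrm e^{-ct}x(0)$ for $t\ge0$ satisfies (2.4) with $G_i=g_i+v_i+b_i$, where for $t\ge0$

$$
b_i=\mathrm e^{-ct}\big(cx_i(0)+x_{i+1}(0)\big)\quad(i<m),\qquad b_m=c\,\mathrm e^{-ct}x_m(0)-aC(y-\bar x_1).
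$$

We have $\|v_i+b_i\|\le AB$. By (A1),

$$
\sup_{0\le t\le T}\mathrm e^{ct}V(z(t))\le\gamma\sum_j\|\bar x_j\|+AB.\tag{2.7}
$$

In case (a), put $\Xi=\sum_j\rho_m^{1-j}\|\bar x_j\|$. Since $\rho_m\ge1$, (A2) and (2.7) give

$$
\sum_i\rho_m^{1-i}\|G_i\|\le L(n+\gamma)\,\Xi+AB .
$$

In case (b), put $\Xi=\sum_j\|\bar x_j\|$. Then $\|G_m\|\le L(1+\gamma)\Xi+AB$, and $\|G_i\|\le AB$ for $i<m$.

In both cases Proposition 2.3 yields $\Xi\le\Xi/2+AB$. Together with (2.7), this is (1.3) at $t=T$. The bound also excludes finite escape, because $V$ is radially unbounded. ◁

Our second theorem shows that these delay counts cannot be substantially reduced. Its proof is in the Appendix. Part (a) is due to [9].

**Theorem 2.7** *Say that a law (1.2) stabilizes a class if, with $v=0$ and $e=0$, it gives $x(t)\to0$ for every system in the class, every $d$ and every initial condition.*

*(a) A law that stabilizes $\Sigma_n^0$ has $N\ge n-1$.*

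*(b) There is $L_0(n)$ such that, if $L\ge L_0(n)$, a law that stabilizes $\Sigma_n$ has*

$$
N\ge\frac{(n-1)(n-2)}2-12n .
$$

By (a), no law (1.2) works without some bound on the relative degree.

## 3. Illustrating Examples

**Example 3.1:** The law of [8, Theorem 2.6] for relative degree $n\ge3$ has the form

$$
u(t)=-r^n\sum_{i=0}^{n-1}p_i\,y(t-ib/r),
$$

with $b$ and the $p_i$ fixed and $r$ large. Since it stabilizes $n$ integrators, the polynomial $p(w)=\sum p_iw^i$ is nonconstant and $p(1)>0$.

Apply this law to $\ddot y=u$. With $\zeta=sb/r$, the characteristic equation becomes

$$
\Phi(\zeta):=\zeta^2+\kappa\,p(\mathrm e^{-\zeta})=0,\qquad\kappa=b^2r^{n-2}.
$$

Fix $\zeta_0>0$ with $p(\mathrm e^{-\zeta_0})>0$. Let $\omega$ be a multiple of $2\pi$ nearest to $(\kappa\,p(\mathrm e^{-\zeta_0}))^{1/2}$. As $r\to\infty$,

$$
\kappa^{-1}\Phi(\zeta+\mathrm i\omega)\to p(\mathrm e^{-\zeta})-p(\mathrm e^{-\zeta_0})
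$$

locally uniformly. The limit is nonconstant and vanishes at $\zeta_0$. By Hurwitz's theorem on limits of analytic functions, the closed loop has a root with positive real part for all large $r$.

**Example 3.2:** Consider

$$
\dot z=-z-z^3+d_1x_j,\qquad \dot x_i=x_{i+1}\quad(i<m),\qquad \dot x_m=d_2z^2+d_3u,
$$

where $|d_1|,|d_2|\le1$, $d_3\in[\alpha,\beta]$, and the integers $1\le j\le m\le3$ are unknown. The case $m=3$, $j=2$, $d_3=1$ is Example 3.2 of [8].

We have $\frac{d}{dt}z^4\le-4z^4+|x|^2$. So (A1)–(A3) hold with $V=z^2$ and $c=\gamma=L=1$. Two applications of Lemma 2.1 to $k(D+2)^2$ give

$$
u(t)=-k\left[4y(t)+\Big(4+\frac2h\Big)\frac{y(t)-y(t-\tau)}{\tau}-\frac{2}{h^2}\big(y(t)-y(t-h)\big)\right].
$$

Choose $k$ large, then $h$ small, and then $\tau$ small. The proof of Theorem 2.5(b) shows that this one law gives (1.3) for all three relative degrees.

## 4. Concluding Remarks

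Under (A1)–(A3), linear static output feedback with discrete delays needs only an upper bound $n$ on the relative degree. The minimal number of delays is $n-1$ in normal form, and $n^2/2+O(n)$ under large triangular uncertainty.

For the full class, the count in Theorem 2.5(a) is exact when $n=2,3$. We have not determined the exact minimum for $n\ge4$, and Theorem 2.7(b) improves on $n-1$ only for $n\ge29$. Unlike [8], we give an order in which to choose the parameters rather than numerical bounds for them. The gains, and with them the sensitivity to measurement error, may be very large.

# Appendix

**Proof of Proposition 2.3(b):** Start from $k(D+c+1)^{n-1}$, which has $Z(\eta)$ and $S_n(\eta)$ with $\eta=A/k$. Take $k$ so large that $\max(2^n\eta,1/k)\le\alpha/10$.

Apply Lemma 2.1 with $l=j$ for $j=n-1,\dots,1$, keeping each new leading coefficient above $10/\alpha$. Step $j$ adds one delay and establishes $S_j$. It preserves $S_{j+1},\dots,S_n$, and also $Z$ if $j\ge2$, with doubled constants.

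The final operator has at most $n-1$ delays. It has $S_m\big(2^n\max(1,6/\alpha)\eta\big)$ for every $m\le n$. For large $k$, Lemma 2.2(b) gives (2.6). ◁

**Proof of Proposition 2.3(a):**

*Step 1: One filter for each relative degree.* Let $2\le m\le n$. Start from $k(D+c+1)^{m-2}$ with $k$ large, and apply Lemma 2.1(i),(ii) with $l=j+1$ for $j=m-2,\dots,1$. These steps do not change the transfer function at $s=0$. We obtain an operator $\kappa_m\Lambda_m^*$ of order $0$ with properties $Z$ and $S_{m-1}$, where $\kappa_m>0$ and

$$
\Lambda_m^*=q_mI+W_m^*,\qquad q_m>0 .
$$

The filter $\Lambda_m^*$ has mass $1$, and $W_m^*$ is a linear combination of $m-2$ moving averages. In particular $\Lambda_2^*=I$. These objects are now fixed.

*Step 2: The operator $C$.* Let $r\ge\max(1,2c)$, and let $K$ be large depending on $r$. Below, $A$ is independent of $r$, $K$ and $\tau$, and $o(1)$ refers to $K\to\infty$ with $r$ fixed. Put

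$$
K_n=K,\qquad K_{m-1}=q_mK_m\ \ (m\ge3),\qquad \rho_m=(K_m/\kappa_m)^{1/(m-1)},\qquad\rho_{n+1}=r .
$$

Then $\rho_{m+1}/\rho_m=o(1)$ for $2\le m\le n$. Let $\Lambda_m=q_mI+W_m$ be the filter with transfer function $\hat\Lambda_m^*(s/\rho_m)$. Define

$$
P_n=rI,\qquad P_{m-1}=q_m^{-1}(P_m+DW_m)\ \ (m\ge3),\qquad C=K_2(DE_1+P_2),
$$

where $E_1$ has length $\tau\le\rho_2^{-2}$.

Each $DW_m$ is an operator with at most $m-2$ delays and norm at most $A\rho_m$. Hence $C$ has at most $1+(n-1)(n-2)/2$ delays. Induction gives the first two of the following bounds, and the third follows from the first and (1.4):

$$
\|P_my\|\le A\rho_{m+1}\|y\|,\qquad \|P_my\|\le A(r\|y\|+\|Dy\|),\qquad \|(I-\Lambda_m)P_my\|\le o(1)\|Dy\|.\tag{A.1}
$$

The definitions also give, for $m\ge3$,

$$
q_m(D+P_{m-1})=\Lambda_mD+P_m=\Lambda_m(D+P_m)+(I-\Lambda_m)P_m .\tag{A.2}
$$

Iterating the first equality, we find for $2\le m\le n$

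$$
C=K_m(\Lambda_mD+P_m)+\sum_{2<i<m}K_i(\Lambda_i-I)D+K_2(E_1-I)D.\tag{A.3}
$$

We claim that

$$
r\|y\|+\|Dy\|\le A\|(D+P_m)y\|,\qquad 2\le m\le n.\tag{A.4}
$$

For $m=n$ this follows from $r\ge2c$. Suppose that it holds for some $m\ge3$. Property $Z$ gives $\|w\|\le A\|\Lambda_mw\|$, because rescaling time replaces $\mu$ by $\mu/\rho_m\in[0,c]$. By (A.1) and (A.2), the left side of (A.4) is then at most $A\|(D+P_{m-1})y\|+o(1)\|Dy\|$. Absorbing the last term completes the induction.

*Step 3: Relative degree $m\ge2$.* Let (2.4) hold. Write $\rho=\rho_m$, $P=P_m$ and

$$
X=r\|x_1\|+\sum_{j=2}^m\rho^{2-j}\|x_j\|,\qquad\Gamma=\sum_{i=1}^m\rho^{1-i}\|G_i\| .
$$

Then $\|Dx_1\|\le X+\Gamma$ and $\|Dx_2\|\le A\rho(X+\Gamma)$. For $m=2$, the latter bound uses $K_2=\kappa_2\rho$ and the second inequality in (A.1).

Put $\xi_j=x_{j+1}+Px_j$ for $1\le j\le m-1$, so that $(D+P)x_1=\xi_1+G_1$. By (A.3), $Cx_1=K_m(\Lambda_m\xi_1+\Delta)$, where

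$$
\Delta=\Lambda_mG_1+(I-\Lambda_m)Px_1+\Big[\sum_{2<i<m}\frac{K_i}{K_m}(\Lambda_i-I)+\frac{K_2}{K_m}(E_1-I)\Big](x_2+G_1).
$$

The ratios $K_i/K_m$ are fixed, $\rho/\rho_i=o(1)$ for $2<i<m$, and $\tau\rho=o(1)$. Use (A.1) for the second term, (1.4) for the terms in $x_2$, and boundedness of the filters for the terms in $G_1$. This gives $\|\Delta\|\le A\Gamma+o(1)X$.

The vector $\xi$ satisfies a system (2.4) of length $m-1$. Its operator is $K_m\Lambda_m$ and its inputs are

$$
H_j=G_{j+1}+PG_j\quad(j<m-1),\qquad H_{m-1}=G_m+PG_{m-1}+Px_m-aK_m\Delta .
$$

In the variables $\rho^{1-j}\xi_j(t/\rho)$, the operator becomes the fixed operator $\kappa_m\Lambda_m^*$. Lemma 2.2(b) and (A.1) therefore give

$$
\sum_{j=1}^{m-1}\rho^{1-j}\|\xi_j\|\le A\sum_{j=1}^{m-1}\rho^{-j}\|H_j\|\le A\Gamma+o(1)X .
$$

To return to $x$, note that (A.4) gives $r\|x_1\|+\|x_2\|\le A(\|\xi_1\|+\Gamma)$. For $j\ge3$, the identity $x_j=\xi_{j-1}-Px_{j-1}$ gives

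$$
\rho^{2-j}\|x_j\|\le\rho^{2-j}\|\xi_{j-1}\|+o(1)X .
$$

Altogether, $X\le A\Gamma$ for large $K$. Since $\rho\ge r$, we have $X\ge r\sum_j\rho^{1-j}\|x_j\|$. Choosing first $r\ge A/\varepsilon$ and then $K$, we obtain (2.5) for $2\le m\le n$ and every $\tau\le\rho_2^{-2}$.

*Step 4: Relative degree one.* By (A.4), the first-order operator $K_2(D+P_2)$ has $Z(A/K)$. For large $K$ and then small $\tau$, Lemma 2.1(iii) shows that $C$ has $S_1(\varepsilon)$. This is (2.5) with $\rho_1=1$. ◁

**Proof of Theorem 2.7:** We use only systems without $z$ and with $a\equiv\alpha$. Absorb $\alpha$ into the gains, and discard any delay whose gain is zero. Put

$$
C(s)=\sum_{i=0}^Nk_i\mathrm e^{-s\tau_i},\qquad K=C(0).
$$

For $1\le m\le n$, the function $s^m+C(s)$ has no zeros in $\operatorname{Re}s\ge0$. In particular $K>0$.

We need three classical facts.

- **(F1)** Let $F$ be a nonzero polynomial plus finitely many exponentials $\mathrm e^{-s\tau}$, $\tau>0$, with nonzero coefficients. Let $2\sigma$ be the longest delay, with $\sigma=0$ if there is none, and let $F(0)\ne0$. Then $\mathrm e^{\sigma s}F(s)=F(0)\lim_{R\to\infty}\prod_{|s_j|<R}(1-s/s_j)$ locally uniformly, where the $s_j$ are the zeros of $F$. This is the product formula for Cartwright functions [10, Lecture 17].
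- **(F2)** The coefficients $a_j$ of a real Hurwitz polynomial satisfy $a_ja_{j+3}\le a_{j+1}a_{j+2}$ [1]. Consequently $a_pa_m\le a_{p+2}a_{m-2}$ for $0\le p\le m-3$.
- **(F3)** For intervals $J'\subset J$, $\max_{\omega\in J}|C(\mathrm i\omega)|\le(A|J|/|J'|)^N\max_{\omega\in J'}|C(\mathrm i\omega)|$ with an absolute constant $A$. This is Turán's lemma [11].

*Step 1: Removing delays.* As in [9], we remove exponentials by differentiation. Let $\lambda_1<\dots<\lambda_N$ be the reciprocals of the positive delays. For $0\le k\le N$, put

$$
\mathcal T_k=\prod_{i\le k}\Big(1+\lambda_i\frac d{ds}\Big),\qquad C_k=\mathcal T_kC=\sum_{j\ge0}c_{k,j}s^j,\qquad F_{m,k}=\mathcal T_ks^m+C_k .
$$

The operator $\mathcal T_k$ annihilates exactly the terms of $C$ with the $k$ longest delays.

Suppose that $k<N$ and that $F_{m,k}$ has no zeros in $\operatorname{Re}s\ge0$. Then (F1) gives $\operatorname{Re}(F_{m,k}'/F_{m,k})\ge-1/(2\lambda_{k+1})$ there, so $|F_{m,k+1}|\ge|F_{m,k}|/2$. By induction,

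$$
|F_{m,k}(s)|\ge2^{-k}|s^m+C(s)|>0,\qquad\operatorname{Re}s\ge0.\tag{A.5}
$$

In particular, $F_{n,N}=\mathcal T_Ns^n+k_0$ is a Hurwitz polynomial. Its coefficient of $s$ is nonzero, which forces $N\ge n-1$. This proves (a).

For (b) we may assume $n\ge6$. It suffices to prove the bound when $N$ is fixed and stabilizing laws with $N$ delays exist along a sequence $L\to\infty$. From now on, $A$ depends only on $n$ and $N$.

We have $K>L$. Otherwise the system with $m=1$ and $g_1=Kx_1$ would belong to $\Sigma_n$ and have the solution $x_1\equiv1$. Hence $K\to\infty$.

*Step 2: Unmatched uncertainty limits the growth of $C$.* Let $m=n$ and $\omega\ge1$, and put

$$
H=\frac{C(\mathrm i\omega)}{(\mathrm i\omega)^n+C(\mathrm i\omega)},\qquad B=3\max(1,|H|).
$$

Take $a=1$, $G_1=\cos\omega t$, $G_n=KB$ and the other $G_i$ equal to zero. Then (2.4) has the periodic solution

$$
x_1=B+\operatorname{Re}\Big(\frac{1-H}{\mathrm i\omega}\mathrm e^{\mathrm i\omega t}\Big),\qquad x_j=-\operatorname{Re}\big(H(\mathrm i\omega)^{j-2}\mathrm e^{\mathrm i\omega t}\big)\quad(j\ge2).
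$$

It satisfies $x_1\ge1$ and $|x|\ge|(x_{n-1},x_n)|\ge|H|\omega^{n-3}$.

Let $L\ge6$. If $L|H|\omega^{n-3}\ge KB$, we can write $G_1=Ld_1x_1$ and $G_n=Ld_2|x|$ with $|d_1|,|d_2|\le1$. This gives an unforced solution in $\Sigma_n$ that does not tend to zero, which is impossible. Therefore $\min(1,|H|)\,\omega^{n-3}<K/2$.

For $\omega^{n-3}\ge K$, it follows that $|H|<K\omega^{3-n}/2\le1/2$. Hence

$$
|C(\mathrm i\omega)|=\frac{\omega^n|H|}{|1-H|}\le K\omega^3 .
$$

Put $M(\Omega)=\max_{|\omega|\le\Omega}|C(\mathrm i\omega)|\ge K$. By (F3),

$$
M(\Omega)\le AK\Omega^3\quad(\Omega^{n-3}\ge K),\qquad M(b\Omega)\le Ab^NM(\Omega)\quad(b\ge1).
$$

The functions $t\mapsto\log M(K^t)/\log K$ are nondecreasing. Along a subsequence they converge on $[0,1]$ to a nondecreasing Lipschitz function $\varphi$, with

$$
\varphi\ge1,\qquad \varphi(t)\le1+3t\quad\text{for }t\ge1/(n-3).\tag{A.6}
$$

*Step 3: The shape of $\varphi$.* Call the limit of $\log|X|/\log K$ in $[-\infty,\infty]$ the *exponent* of a quantity $X$. Upper bounds on exponents refer to the upper limit. Passing to a subsequence, let $\theta_i$ be the exponent of $\lambda_i$, and let $\gamma_{k,j}$ be that of $c_{k,j}$ for $j\le N+n$.

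Let $t\in(0,1)$ differ from all $\theta_i$, and let $k=\#\{i:\theta_i<t\}$. We claim that

$$
\varphi(t)=\max_{0\le j\le N+n}(\gamma_{k,j}+jt).\tag{A.7}
$$

Put $\Omega=K^t$ and $U(s)=C_k(\Omega s)$. The bound $|C(s)|\le AM(\Omega)|1+s/\Omega|^N$ holds on the imaginary axis. By the maximum principle for bounded analytic functions, it holds in $\operatorname{Re}s\ge0$. Since $\lambda_i\le\Omega$ for $i\le k$, Cauchy's estimates bound the derivatives of $U$ of order at most $N$ at $s=1$ by $AM(\Omega)$.

The function $U$ is annihilated by $\frac d{ds}\prod_{i>k}(\frac d{ds}+\Omega/\lambda_i)$. This is a monic operator of order at most $N+1$ with bounded coefficients. Solving the corresponding differential equation from $s=1$, and then from $s=0$, gives

$$
\max_{j\le N+n}|c_{k,j}|\Omega^j\le AM(\Omega),\qquad \max_{|s|\le1}|U(s)|\le A\max_{j\le N}|c_{k,j}|\Omega^j .
$$

On the other hand, (A.5) with $m=1$ gives

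$$
\max_{|s|\le1}|U(s)|\ge2^{-k}(M(\Omega)-\Omega)-(k+1)\Omega\ge M(\Omega)/A,
$$

because $\Omega=o(K)$. This proves (A.7).

Thus $\varphi$ is piecewise linear on $(0,1)$, with nonnegative integer slopes, and is convex between consecutive $\theta_i$. On each such interval, (A.7) extends to the endpoints by continuity. The left slope at a point is the smallest maximizing index in the formula valid to its left. The right slope is the largest maximizing index in the formula valid to its right.

*Step 4: Each delay lowers the slope by at most one.* Suppose that exactly $\nu$ of the $\theta_i$ equal $t\in(0,1)$. Let $k=\#\{i:\theta_i<t\}$, and let $p$ be the left slope at $t$. We show that the right slope is at least $p-\nu$. We may assume $p\ge\nu$.

Let $\epsilon_l$ be the $l$-th elementary symmetric function of $\lambda_{k+1},\dots,\lambda_{k+\nu}$. It has exponent $lt$, and

$$
c_{k+\nu,\,p-\nu}=\sum_{l=0}^{\nu}\frac{(p-\nu+l)!}{(p-\nu)!}\,\epsilon_l\,c_{k,\,p-\nu+l}.
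$$

Since $p$ is the smallest maximizing index, the term $l=\nu$ has a strictly larger exponent than the others. Hence $\gamma_{k+\nu,p-\nu}+(p-\nu)t=\varphi(t)$, as required.

*Step 5: Each relative degree forces a large slope.* For $5\le m\le n$, let $t_m$ be the largest solution of $\varphi(t)=mt$. By (A.6), it exists and lies in $[1/m,1/(m-3)]$. Also $t_m<t_{m-1}$ for $m\ge6$.

Let $\nu$ be the number of $\theta_i$ equal to $t_m$, and let $p$ be the right slope at $t_m$. We claim that

$$
p\ge m-2-\nu .\tag{A.8}
$$

Suppose instead that $p\le m-3-\nu$. Put $k=\#\{i:\theta_i\le t_m\}$ and $\omega=K^{t_m}$, and let $2\sigma$ be the longest delay in $F_{m,k}$. Expand

$$
\omega^{-m}\mathrm e^{\sigma\omega s}F_{m,k}(\omega s)=\sum_ja_js^j .
$$

By (A.5), (F1) and (F2), we have $a_pa_m\le a_{p+2}a_{m-2}$. The contributions to the coefficients with $j\le m$ are as follows.

- The function $C_k$ contributes $c_{k,j}\omega^{j-m}$. By (A.7), its exponent is at most $0$. It equals $0$ for $j=p$ and is negative for $j>p$.
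- The polynomial $\mathcal T_ks^m$ contributes $1$ for $j=m$. For $j<m$, it contributes a fixed multiple of the $(m-j)$-th elementary symmetric function of $\lambda_1/\omega,\dots,\lambda_k/\omega$. This has exponent at most $0$, and negative exponent when $m-j>\nu$.
- The quantity $\sigma\omega$ has negative exponent. So the factor $\mathrm e^{\sigma\omega s}$ adds only terms of negative exponent.

Thus $a_p$ and $a_m$ have exponent $0$, $a_{m-2}$ has exponent at most $0$, and $a_{p+2}$ has negative exponent. This contradicts $a_pa_m\le a_{p+2}a_{m-2}$ and proves (A.8).

*Step 6: Counting.* For $6\le m\le n$, let $\nu_m$ be the number of $\theta_i$ in $[t_m,t_{m-1})$. By Steps 3–5, the slope of $\varphi$ on $(t_m,t_{m-1})$ is at least $m-2-\nu_m$.

Put $\psi_m=\varphi(t_m)-1=mt_m-1$. Then $0\le\psi_m\le3/(m-3)$ and $\psi_{m-1}\ge\psi_m$. Hence

$$
t_{m-1}-t_m=\frac{1+\psi_{m-1}}{m-1}-\frac{1+\psi_m}{m}\ge\frac1{m(m-1)} .
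$$

It follows that $m-2-\nu_m\le m(m-1)(\psi_{m-1}-\psi_m)$, an inequality that is trivial when its left side is negative. Summation by parts gives

$$
\sum_{m=6}^n(m-2-\nu_m)\le30\psi_5+\sum_{m=6}^{n-1}2m\psi_m\le45+12(n-6).
$$

Since $\sum_{m=6}^n(m-2)=\frac{(n-1)(n-2)}2-6$, we conclude that

$$
N\ge\sum_{m=6}^n\nu_m\ge\frac{(n-1)(n-2)}2-12n .
$$

◁
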